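\documentclass[11pt,reqno]{amsart}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\e}{\mathrm{e}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\on}{^{\otimes n}}
\newcommand{\rc}{r_{\mathrm{c}}}
\newcommand{\rea}{r_{\mathrm{c}}^{\mathrm{ea}}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title[The critical rate in distributed quantum hypothesis testing]{The critical rate in distributed quantum hypothesis testing: modular flow and incompressible sources of zero entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

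\begin{abstract}
Alice and Bob share copies of a finite-dimensional bipartite system, whose state is either $\rho$ or a full-rank alternative $\sigma$. Charlie receives Bob's systems and a rate-limited quantum message from Alice. We ask for the smallest rate at which Charlie attains the centralized Stein exponent $D(\rho\|\sigma)$. For classical data, and for quantum testing against independence, Alice's entropy under $\rho$ is enough. We show that this fails in general by the largest possible margin. In every dimension there is a pair of hypotheses with $\rho$ a pure product state for which, without prior entanglement, any compression of Alice's systems lowers the exponent.

The mechanism is the modular flow $\rho\mapsto\sigma^{it}\rho\sigma^{-it}$. For pure or generic mixed $\rho$, and Gibbs alternatives in the high-temperature limit, we prove that the critical rate converges to the largest entropy that Alice's system reaches along this flow, with or without prior entanglement. For every $\rho$ and every full-rank $\sigma$, the entanglement-assisted critical rate is at most the largest R\'enyi entropy of order $1/3$ along the flow. As a consequence, shared entanglement can reduce the critical rate from its maximal value to an arbitrarily small one.
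\end{abstract}

\maketitle

\section{Introduction}

In distributed hypothesis testing, a statistician decides between two joint distributions after seeing only a compressed version of the data~\cite{AC86}. Some compression is free of charge. A sender who forwards her sequence when it is typical for the null hypothesis, and raises an alarm otherwise, loses nothing in the Stein exponent. Hence the \emph{critical rate}, the least rate at which the centralized exponent is attained, is at most her entropy under the null hypothesis. The classical literature asks how far below the entropy one can go~\cite{SHA94,Wat22}.

Cheng, Datta and Rouz\'e~\cite{CDR19} introduced the quantum version of this task. They expressed its Stein exponent as a regularized relative entropy, and observed that in testing against independence the von Neumann entropy is again a sufficient rate. In this paper we ask whether that remains true for other alternatives and, if it does not, which quantity takes the place of the entropy.

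\subsection{The critical rate of distributed hypothesis testing}

Alice holds $X^n$, Bob holds $Y^n$, and the hypotheses are
\[
\mathsf H_0:\ \rho_{XY}\on,\qquad \mathsf H_1:\ \sigma_{XY}\on .
\]
\emph{Throughout, all systems are finite-dimensional and $\sigma$ has full rank.} Bob's systems reach Charlie uncompressed. In a scheme of rate $r$, Alice applies a quantum channel to $X^n$ and sends its output $W$, where $\log|W|\le nr$. Charlie then performs a binary measurement. In an \emph{assisted} scheme, Alice and Charlie may also use an arbitrary shared state that is independent of the data.

Each scheme induces a test $0\le T_n\le\I$ on $X^nY^n$, the effect of accepting $\mathsf H_0$. Fix $\eps\in(0,1)$. Let $\beta_r(n,\eps)$ be the infimum of $\Tr[T_n\sigma\on]$ over unassisted schemes of rate $r$ with $\Tr[T_n\rho\on]\ge1-\eps$. The Stein exponent and the critical rate are
\[
e(\eps|r):=\liminf_{n\to\infty}-\frac1n\log\beta_r(n,\eps),\qquad
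\rc(\rho,\sigma):=\inf\{r>0:\ e(\eps|r)=D(\rho\|\sigma)\}.
\]
Assisted schemes define $\rea(\rho,\sigma)$ in the same way. By the quantum Stein lemma~\cite{HP91,ON00}, no exponent exceeds $D(\rho\|\sigma)$, and $\rea\le\rc\le\log d_X$, where $d_X$ is the dimension of $X$. All our results hold for every $\eps\in(0,1)$, so we omit $\eps$ from the notation.

The results involve the orbit of the null hypothesis under the modular flow of the alternative, and the largest von Neumann and R\'enyi entropies of Alice's system on this orbit:
\begin{equation}\label{eq:orbit}
\rho_t:=\sigma^{it}\rho\,\sigma^{-it},\qquad
h(\rho,\sigma):=\sup_{t\in\mathbb R}H(X)_{\rho_t},\qquad
h_\alpha(\rho,\sigma):=\sup_{t\in\mathbb R}H_\alpha(X)_{\rho_t}.
\end{equation}
If the hypotheses commute, or if $\sigma$ is a product state, then $h=H(X)_\rho$. This is why the orbit is invisible in the two settings recalled above. We prove the following.

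\begin{itemize}
\item Firstly, a source of zero entropy can be incompressible (Theorem~\ref{theo:example}). For every $d\ge2$ we give explicit states $\sigma_g$ on $\mathbb C^d\otimes\mathbb C^d$, $g>1$, such that
\[
\rc(\proj{00},\sigma_g)=\log d .
\]
As $g\to1$, these alternatives tend to the maximally mixed state.

\item Secondly, for every pair of hypotheses (Theorem~\ref{theo:ach}),
\[
\rea(\rho,\sigma)\le h_{1/3}(\rho,\sigma).
\]
In the example above this bound tends to $0$ as $g\to\infty$. The ratio of the unassisted to the assisted critical rate is therefore unbounded, already for two qubits (Corollary~\ref{coro:sep}).

\item Thirdly, we determine the critical rate in the limit of weakly correlated alternatives (Theorem~\ref{theo:limit}). Let $K$ be Hermitian and $\sigma_\nu\propto\e^{-\nu K}$. If $\rho$ is pure, or satisfies a generic irreducibility condition, then
\[
\lim_{\nu\downarrow0}\rc(\rho,\sigma_\nu)=\lim_{\nu\downarrow0}\rea(\rho,\sigma_\nu)=\sup_{t\in\mathbb R}H(X)_{\e^{-itK}\rho\,\e^{itK}} .
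\]
For pure $\rho$, both rates equal $h$ up to explicit error terms near any full-rank product alternative (Theorem~\ref{theo:near}).
\end{itemize}
We also note that the rate $H(X)_\rho$ is enough for all null hypotheses only if $\sigma$ is a product state (Proposition~\ref{prop:product}).

\subsection{Optimal tests and the modular flow}

All our lower bounds come from one property of centralized tests (Theorem~\ref{theo:modular}). If a sequence of tests attains the exponent $D(\rho\|\sigma)$, then for almost every $t$ its probability of accepting $\rho_t\on$ does not decay exponentially. Alice's encoder must therefore accommodate states that occur under neither hypothesis.

The link between the preservation of relative entropy and modular groups goes back to Petz's theory of exact sufficiency~\cite{Pet86}. Our interpolation argument follows those of Wilde~\cite{Wil15} and of Junge, Renner, Sutter, Wilde and Winter~\cite{JRSWW18} on recovery maps. The kernel $\cosh^{-2}$ in Theorem~\ref{theo:modular} is that of~\cite{JRSWW18}. We keep in addition the contribution of the other side of the strip, and this is the term that controls assisted schemes.

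Closest to our setting, Sreekumar, Hirche, Cheng and Berta~\cite{SHCB24} studied zero-rate communication. They found the exponent for product alternatives, and showed that the classical zero-rate formula can fail for classical-quantum states when the message is classical. It is also known that typical projections or pinchings adapted to the null hypothesis alone, and covariant measurements, can fall short of the relative entropy~\cite{BDK05,LCR24,HC26}. Those results concern zero rate or particular classes of measurements. To our knowledge, no earlier result shows that arbitrary quantum encoders need a rate above $H(X)_\rho$.

\medskip
\textbf{Layout of the paper:} Section~\ref{sec:notation} fixes notation. Section~\ref{sec:converse} contains the converse bound and the incompressible example, and Section~\ref{sec:ach} the coding schemes. Weakly correlated alternatives are treated in Section~\ref{sec:weak}, and Section~\ref{sec:concl} lists what remains open. Two technical statements are proved in the appendices.

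\section{Notations and Definitions}\label{sec:notation}

Logarithms are natural. We write $H(\omega)=-\Tr[\omega\log\omega]$ and $H_\alpha(\omega)=\frac1{1-\alpha}\log\Tr[\omega^\alpha]$, and $I(X;Y)$ for the mutual information. For $\tau>0$, not necessarily normalized,
\[
D(\omega\|\tau)=\Tr[\omega(\log\omega-\log\tau)],\qquad D_\alpha(\omega\|\tau)=\tfrac1{\alpha-1}\log\Tr[\omega^\alpha\tau^{1-\alpha}].
\]
The latter satisfies the data-processing inequality for $\alpha\in(1,2]$ and tends to the former as $\alpha\to1$. We abbreviate $D:=D(\rho\|\sigma)$ and note that $D(\rho_t\|\sigma)=D$ for all $t$. Powers are taken on the support, so $\omega^0$ is the support projection. The Schatten norms are $\|\cdot\|_p$, and identity operators and maps on spectator systems are omitted. For numbers or positive operators, $x_n\lesssim y_n$ means $x_n\le\e^{o(n)}y_n$.

If each of the projections $P_1,\dots,P_k$ has probability at least $1-\eta$ in a state $\omega$, and $G=P_1\cdots P_k$, then $\|(G-\I)\omega^{1/2}\|_2\le k\sqrt\eta$. Hence
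\begin{equation}\label{eq:gentle}
\|G\omega G^\dagger-\omega\|_1\le2k\sqrt\eta .
\end{equation}

We say that $\sigma$ is \emph{$\kappa$-close to a product} if some operator $\tau=\tau_X\otimes\tau_Y>0$ satisfies
\begin{equation}\label{eq:kappa}
\tau^2\le\sigma^2\le\e^{2\kappa}\tau^2 .
\end{equation}
Since the square root is operator monotone, this implies $\tau\le\sigma\le\e^\kappa\tau$.

We use the following standard facts on Schur--Weyl duality~\cite{KW01,HM02,CM06}. The space $(\mathbb C^d)\on$ decomposes into polynomially many blocks $\mathcal U_\lambda\otimes\mathcal S_\lambda$, labelled by Young diagrams. Permutation-invariant operators are block diagonal and act trivially on $\mathcal S_\lambda$, and $\dim\mathcal U_\lambda$ is polynomial in $n$. The projection $\Pi_\lambda$ onto a block and its rank $m_\lambda$ satisfy
\begin{equation}\label{eq:KW}
\log m_\lambda=nH(\lambda/n)+O(\log n),\qquad \Tr[\Pi_\lambda\omega\on]\lesssim\e^{-nD(\lambda/n\,\|\,\mathrm{spec}\,\omega)},
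\end{equation}
uniformly in $\lambda$ and in the state $\omega$, whose spectrum is listed in decreasing order. For probability vectors, $\max_q\{sH(q)-D(q\|p)\}=sH_{1/(1+s)}(p)$. So for each $s>0$, uniformly in $\omega$,
\begin{equation}\label{eq:moment}
\sum_\lambda m_\lambda^s\Tr[\Pi_\lambda\omega\on]\lesssim\e^{nsH_{1/(1+s)}(\omega)} .
\end{equation}
The \emph{universal projection} of rate $R$ is $\Pi_{\le R}:=\sum_{m_\lambda\le\e^{nR}}\Pi_\lambda$, and $\Pi_{>R}:=\I-\Pi_{\le R}$. For every permutation-invariant $\Omega\ge0$ of trace at most one,
\begin{equation}\label{eq:universal}
\Tr\Pi_{\le R}\lesssim\e^{nR},\qquad \Pi_{>R}\,\Omega\lesssim\e^{-nR}\,\Pi_{>R}.
\end{equation}
By \eqref{eq:KW}, if $\omega_n\to\omega$, then $\Tr[\Pi_{>R}\omega_n\on]$ decays exponentially when $R>H(\omega)$, and $\Tr[\Pi_{\le R}\omega_n\on]$ decays exponentially when $R<H(\omega)$.

\section{A converse bound via complex interpolation}\label{sec:converse}

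\subsection{The general situation}

The following theorem makes no assumption on how the tests are implemented.

\begin{theo}[Modular converse bound]\label{theo:modular}
Let $T_n$ be tests with $\Tr[T_n\rho\on]\ge1-\eps$, and put $\beta_n:=\Tr[T_n\sigma\on]$. Define $a,b:\mathbb R\to[0,\infty]$ as the limits inferior of
\[
a_n(t):=-\frac1n\log\Tr[T_n\rho_t\on],\qquad
b_n(t):=-\frac1n\log\frac{\Tr[T_n(\sigma^{1/2}\rho_t^0\sigma^{1/2})\on]}{\beta_n}.
\]
Then
\begin{equation}\label{eq:modular}
\limsup_{n\to\infty}-\frac1n\log\beta_n\le D(\rho\|\sigma)-\frac\pi2\int_{\mathbb R}\left(\frac{a(t)}{\sinh^2\pi t}+\frac{b(t)}{\cosh^2\pi t}\right)dt .
\end{equation}
\end{theo}

We need Hirschman's form of the three-lines theorem. The vector-valued version follows from the scalar one applied to $\langle f(\theta),f(z)\rangle$.

\begin{lemm}[Hirschman {\cite{Hir52}}]\label{lemm:hir}
Let $f$ be an entire function with values in a finite-dimensional Hilbert space, bounded on the strip $0\le\operatorname{Re}z\le1$. For $\theta\in(0,1)$,
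\[
\log\|f(\theta)\|\le\int_{\mathbb R}\Big(k^-_\theta(t)\log\|f(2it)\|+k^+_\theta(t)\log\|f(1+2it)\|\Big)dt,\qquad
k^\pm_\theta(t):=\frac{\sin\pi\theta}{\cosh2\pi t\pm\cos\pi\theta}.
\]
The kernels have total masses $\int k_\theta^+=\theta$ and $\int k^-_\theta=1-\theta$.
\end{lemm}

\begin{proof}[Proof of Theorem~\ref{theo:modular}]
We have $a_n\ge0$ because $T_n\le\I$, and $b_n\ge0$ because $\rho_t^0\le\I$. Let
\[
G(z):=\big(\e^{zD/2}\sigma^{z/2}\rho^{(1-z)/2}\big)\on,\qquad f(z):=T_n^{1/2}G(z).
\]
Then $\|f(2it)\|_2^2=\e^{-na_n(t)}$ and $\|f(1+2it)\|_2^2=\e^{nD}\beta_n\e^{-nb_n(t)}$. Lemma~\ref{lemm:hir} gives
\begin{equation}\label{eq:hir}
\frac1\theta\int_{\mathbb R}\big(k_\theta^-a_n+k_\theta^+b_n\big)\,dt\le D+\frac1n\log\beta_n-\frac2{n\theta}\log\|f(\theta)\|_2 .
\end{equation}

We choose $\theta=n^{-2/3}$. The smooth function $m(x):=\e^{xD}\Tr[\sigma^x\rho^{1-x}]$ has $m(0)=1$ and $m'(0)=0$. Since $n\theta^2\to0$,
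\[
\|G(\theta)-G(0)\|_2^2=m(\theta)^n-2m(\theta/2)^n+1\longrightarrow0 .
\]
Thus $\sqrt{1-\eps}-o(1)\le\|f(\theta)\|_2\le1+o(1)$. As $n\theta\to\infty$, the last term of \eqref{eq:hir} tends to zero. For $t\neq0$, the kernels $k^-_\theta/\theta$ and $k^+_\theta/\theta$ tend to $\pi/(2\sinh^2\pi t)$ and $\pi/(2\cosh^2\pi t)$. Fatou's lemma now yields \eqref{eq:modular}.
\end{proof}

If the left-hand side of \eqref{eq:modular} equals $D$, then $a=0$ almost everywhere. We will use this in the following form.

\begin{coro}\label{coro:rigid}
Let $r>\rea(\rho,\sigma)$. There are assisted tests $T_n$ of rate $r$ with $\Tr[T_n\sigma\on]\lesssim\e^{-nD}$ such that, for almost every $t$, we have $\Tr[T_n\rho_t\on]\gtrsim1$ along a subsequence that may depend on $t$.
\end{coro}

\subsection{An incompressible source of zero entropy}

Let $d_X=d_Y=d\ge2$, $p:=1/d$, $q:=1-p$ and $g>1$. Define the vectors
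\[
v_0:=|00\rangle,\qquad v_1:=\frac1{\sqrt{d-1}}\sum_{j=1}^{d-1}|jj\rangle,\qquad u:=\sqrt q\,v_0-\sqrt{pg}\,v_1,
\]
and the operators
\begin{equation}\label{eq:example}
\tau:=\operatorname{diag}(1,g,\dots,g)\otimes\I,\qquad S:=\tau+(g-1)\proj u,\qquad\sigma_g:=\frac S{\Tr S}.
\end{equation}

\begin{theo}[Incompressibility]\label{theo:example}
Let $\rho=\proj{00}$ and $\sigma=\sigma_g$. There is a constant $c=c(d,g)>0$ such that the unassisted Stein exponent satisfies
\[
e(\eps|r)\le D(\rho\|\sigma_g)-c\,(\log d-r)^2
\]
for all $\eps\in(0,1)$ and $0<r\le\log d$. In particular, $\rc(\rho,\sigma_g)=\log d$.
\end{theo}

\begin{proof}
\textbf{Step 1.} We first find a time at which the vector $\chi_t:=\tau^{-1/2}S^{1/2+it}v_0$ is maximally entangled. The plane spanned by $v_0,v_1$ is invariant under $S$, which acts on it by the matrix
\begin{equation}\label{eq:block}
\begin{pmatrix}p+qg&-(g-1)\sqrt{pqg}\\-(g-1)\sqrt{pqg}&g(q+pg)\end{pmatrix}.
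\end{equation}
Its two eigenvalues are distinct. The vector $w:=\sqrt p\,v_0+\sqrt{q/g}\,v_1$ is orthogonal to $u$, so $Sw=\tau w$. Hence $\xi:=S^{1/2}w$ satisfies
\[
\|\xi\|^2=\langle w|\tau|w\rangle=1,\qquad\langle\xi|S|\xi\rangle=\|\tau w\|^2=p+qg=\langle v_0|S|v_0\rangle .
\]
It follows that the coefficients of $\xi$ and $v_0$ in the eigenbasis of \eqref{eq:block} have the same moduli. Therefore $S^{it_0}v_0$ equals $\xi$ up to a phase, for some $t_0\in\mathbb R$. Up to that phase,
\[
\chi_{t_0}=\tau^{-1/2}Sw=\tau^{1/2}w=\frac1{\sqrt d}\sum_{j=0}^{d-1}|jj\rangle .
\]
Let $\mu(t)$ be the largest eigenvalue of $\Tr_Y\proj{\chi_t}$. This function is positive and locally Lipschitz, and $\mu(t_0)=1/d$. So for some $L\ge\log d$,
\begin{equation}\label{eq:mu}
-\log\mu(t)\ge\log d-L|t-t_0|\qquad\text{for }|t-t_0|\le1 .
\end{equation}

\textbf{Step 2.} The test of an unassisted scheme is $T_n=\sum_jE_j^\dagger T'E_j$, where the $E_j$ are Alice's Kraus operators and $T'$ is Charlie's test on $WY^n$. Decomposing $T'$ into rank-one terms, we see that $T_n$ is a sum of operators $\proj v$ in which $v$ has Schmidt rank at most $\e^{nr}$ across $X^n:Y^n$. The vector $v':=(\tau^{1/2})\on v$ has the same Schmidt rank. Regard $v'$ and $\chi_t\on$ as matrices. The first has trace norm at most $\e^{nr/2}\|v'\|$, and the second has operator norm $\mu(t)^{n/2}$. Consequently
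\[
\big|\langle v|(S^{1/2+it}v_0)\on\rangle\big|^2=\big|\langle v'|\chi_t\on\rangle\big|^2\le\e^{nr}\mu(t)^n\langle v|\tau\on|v\rangle\le\e^{nr}\mu(t)^n\langle v|S\on|v\rangle .
\]
Summing over $v$ and dividing by $(\Tr S)^n$ gives $b_n(t)\ge-\log\mu(t)-r$.

\textbf{Step 3.} By Theorem~\ref{theo:modular} and \eqref{eq:mu}, writing $x_+:=\max\{x,0\}$,
\[
D-e(\eps|r)\ge\frac\pi2\int_{|t-t_0|\le1}\frac{(\log d-r-L|t-t_0|)_+}{\cosh^2\pi t}\,dt\ge\frac{\pi\,(\log d-r)^2}{2L\cosh^2(\pi(|t_0|+1))}.\qedhere
\]
\end{proof}

\begin{remark}
Step 2 uses only the bound on the Schmidt rank. The theorem therefore also holds for tests implemented with unlimited two-way classical communication and a shared pure state of Schmidt rank at most $\e^{nr}$.
\end{remark}

\section{Achievable rates via the modular orbit}\label{sec:ach}

We now show that an encoder which accommodates the whole orbit, with a sufficient margin, attains the centralized exponent. Recall $h$ and $h_\alpha$ from \eqref{eq:orbit}.

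\begin{theo}[Achievability]\label{theo:ach}
For every $\rho$ and every full-rank $\sigma$, the following hold.
\begin{itemize}
\item[a)] Without assistance: if $\sigma$ is $\kappa$-close to a product, then
\[
\rc(\rho,\sigma)\le\inf_{s>0}\Big\{h_{1/(1+s)}(\rho,\sigma)+\frac{2\kappa}s\Big\}\le h(\rho,\sigma)+4\sqrt{d_X\kappa}.
\]
\item[b)] With assistance: $\rea(\rho,\sigma)\le h_{1/3}(\rho,\sigma)$.
\end{itemize}
In both cases the schemes have vanishing type-I error.
\end{theo}

Both schemes start from a centralized test. Let $H:=H(XY)_\rho$ and $\delta:=n^{-1/3}$. Let $P$ project onto the eigenvalues of $\sigma\on$ that are at most $\e^{-n(D+H-\delta)}$. Let $Q$ project onto the eigenvalues of $\rho\on$ in $[\e^{-n(H+\delta)},\e^{-n(H-\delta)}]$. Put $V:=PQ$.

\begin{lemm}\label{lemm:V}
We have $\Tr[Q\rho\on]\to1$ and $\Tr[VV^\dagger\rho\on]\to1$, as well as
\begin{equation}\label{eq:V1}
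\Tr[VV^\dagger\sigma\on]\lesssim\e^{-nD},\qquad\|\sigma\on V\|_2\lesssim\e^{-n(D+H/2)} .
\end{equation}
Moreover, uniformly over operators $A\ge0$,
\begin{equation}\label{eq:V2}
\Tr[V^\dagger AV]\lesssim\e^{nH}\sup_t\Tr[A\rho_t\on].
\end{equation}
\end{lemm}

\begin{proof}
Since $D+H=-\Tr[\rho\log\sigma]$, Chebyshev's inequality shows that $P$ and $Q$ have probability tending to one in $\rho\on$. With \eqref{eq:gentle}, this proves the first two claims. The bounds \eqref{eq:V1} follow from the definition of $P$ and $\Tr Q\lesssim\e^{nH}$.

Let $\mathcal P$ be the pinching with respect to $\sigma\on$. It has polynomially many blocks, and $P$ is a sum of some of them. By $Q\lesssim\e^{nH}\rho\on$ and the pinching inequality,
\[
VV^\dagger\lesssim\e^{nH}P\rho\on P\lesssim\e^{nH}\,\mathcal P(\rho\on)=\e^{nH}\lim_{\ell\to\infty}\frac1\ell\int_0^\ell\rho_t\on\,dt .
\]
This implies \eqref{eq:V2}.
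\end{proof}

For part b), we replace the projection onto a typical subspace by a filter that attenuates the large blocks without removing them. The next lemma is proved in Appendix~\ref{app:filter}.

\begin{lemm}[Heralded filter]\label{lemm:filter}
Let $\Pi_1,\dots,\Pi_N$ be projections on $X^n$ that sum to $\I$, with ranks $m_k\geq1$. For $M\in\mathbb N$, let $F:=\sum_k\min\{1,M/m_k\}\,\Pi_k$. For every test $T'$ on $X^nY^n$, the operator $FT'F$ is approximated arbitrarily well in operator norm by tests of assisted schemes with $|W|=2NM$.
\end{lemm}

\begin{proof}[Proof of Theorem~\ref{theo:ach}]
a) Fix $s>0$ and $R>h_{1/(1+s)}+2\kappa/s$. Alice measures $\{\Pi_{\le R},\Pi_{>R}\}$ on $X^n$. On the first outcome she sends the projected system, and Charlie applies the test $VV^\dagger$. On the second she sends a flag, and Charlie rejects. By \eqref{eq:universal}, $|W|\lesssim\e^{nR}$, and the induced test is $T_n=\Pi_{\le R}VV^\dagger\Pi_{\le R}$. By \eqref{eq:moment},
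\begin{equation}\label{eq:tail}
\sup_t\Tr[\Pi_{>R}\rho_t\on]\lesssim\e^{-ns(R-h_{1/(1+s)})}.
\end{equation}
The case $t=0$ and \eqref{eq:gentle} show that the type-I error vanishes. Together with \eqref{eq:V2}, the bound \eqref{eq:tail} also gives $\|\Pi_{>R}V\|_2\lesssim\e^{n(H/2-\kappa)}$.

The type-II error is at most $2\Tr[VV^\dagger\sigma\on]+2\Tr[V^\dagger\Pi_{>R}\sigma\on\Pi_{>R}V]$, and the first term is $\lesssim\e^{-nD}$. For the second, take $\tau$ as in \eqref{eq:kappa}. Since $\tau$ is a product, $\tau\on$ commutes with $\Pi_{>R}$. The Cauchy--Schwarz inequality, $\tau^2\le\sigma^2$ and \eqref{eq:V1} give
\[
\Tr[V^\dagger\Pi_{>R}\sigma\on\Pi_{>R}V]\le\e^{n\kappa}\Tr[V^\dagger\Pi_{>R}\tau\on V]\le\e^{n\kappa}\|\Pi_{>R}V\|_2\,\|\sigma\on V\|_2\lesssim\e^{-nD}.
\]
This proves the first inequality.

For a probability vector $(p_i)$ of length $d_X$, the function $\alpha\mapsto\log\sum_ip_i^\alpha$ has second derivative at most $\sum_i\sqrt{p_i}\log^2p_i\le3d_X$ on $[1/2,1]$. Taylor expansion at $\alpha=1$ gives $h_{1/(1+s)}\le h+2d_Xs$ for $s\le1$. For $s>1$ this bound is trivial. Minimizing $2d_Xs+2\kappa/s$ proves the second inequality.

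\smallskip
b) Fix $R>h_{1/3}$ and $M:=\lceil\e^{nR}\rceil$. Let $F$ be the filter of Lemma~\ref{lemm:filter} for the projections $\Pi_\lambda$ on $X^n$. Then $0\le F^{-2}-\I\le\sum_\lambda(m_\lambda/M)^2\Pi_\lambda$. By \eqref{eq:V2}, and \eqref{eq:moment} with $s=2$,
\[
B:=V^\dagger(F^{-2}-\I)V\quad\text{satisfies}\quad\Tr B\lesssim\e^{nH}\e^{-2n(R-h_{1/3})}.
\]
Define $T:=V(\I+B)^{-1}V^\dagger$ and $T':=F^{-1}TF^{-1}$. The operator $T'$ is a test, because
\[
\|T'\|_\infty=\big\|(\I+B)^{-1/2}(V^\dagger V+B)(\I+B)^{-1/2}\big\|_\infty\le1 .
\]
By Lemma~\ref{lemm:filter}, an assisted scheme with $|W|\lesssim\e^{nR}$ implements $T=FT'F$ up to an error $\e^{-n^2}$ in operator norm. It remains to bound the two errors of $T$. Since $T\le VV^\dagger$, the type-II error is $\lesssim\e^{-nD}$. The operator $VV^\dagger-T$ lies between $0$ and $\I$ and has trace at most $\Tr B$. Hence
\[
\Tr[(VV^\dagger-T)\rho\on]\le\Tr[(\I-Q)\rho\on]+\e^{-n(H-\delta)}\Tr B\longrightarrow0 ,
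\]
and the type-I error vanishes by Lemma~\ref{lemm:V}.
\end{proof}

\begin{coro}[Unbounded advantage from entanglement]\label{coro:sep}
For $\rho=\proj{00}$ and the alternatives \eqref{eq:example},
\[
\rc(\rho,\sigma_g)=\log d,\qquad\rea(\rho,\sigma_g)\le3d\,g^{-1/3}.
\]
\end{coro}

\begin{proof}
Let $x:=|\langle v_1|S^{it}|v_0\rangle|^2$. The marginal of $\rho_t$ on $X$ has one eigenvalue $1-x$ and $d-1$ eigenvalues $x/(d-1)$. Diagonalizing the matrix \eqref{eq:block}, with entries $S_{jk}$, gives
\begin{equation}\label{eq:x}
x\le\frac{4S_{01}^2}{4S_{01}^2+(S_{11}-S_{00})^2}=\frac{4qg}{4qg+p(g+1)^2}\le\frac{4(d-1)}g .
\end{equation}
So $h_{1/3}\le\frac32\log\big(1+(d-1)(4/g)^{1/3}\big)\le3d\,g^{-1/3}$. Now apply Theorems~\ref{theo:example} and~\ref{theo:ach}.
\end{proof}

\begin{remark}\label{rem:error}
The exact fraction in \eqref{eq:x} is smaller than $q$. Thus $h<\log d=\rc$ in this example, and the term involving $\kappa$ in Theorem~\ref{theo:ach}a) cannot be dropped.
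\end{remark}

\section{The critical rate for weakly correlated alternatives}\label{sec:weak}

\subsection{A converse for assisted schemes}

Consider an assisted scheme with message dimension $M$. Let $C$ be Charlie's part of the shared state, with marginal $\xi_C$, and let $U:=WC$. Alice's operation defines a channel $\cF$ from $X^n$ to $U$, and the induced test is $T=\cF^\dagger(T')$ for a test $T'$ on $UY^n$. Averaging over the Weyl unitaries on $W$ shows that $\Omega_{WE}\le M\,\I_W\otimes\Omega_E$ for any $\Omega_{WE}\ge0$. Alice does not act on $C$, so for any system $Z$ and any $\phi_{X^nZ}\ge0$,
\begin{equation}\label{eq:dom}
\cF(\phi_{X^nZ})\le M^2\,\omega_U\otimes\phi_Z,\qquad\omega_U:=\frac{\I_W}M\otimes\xi_C .
\end{equation}
Next, let $\eta,\Gamma\ge0$ with $\eta^0\le\Gamma^0$. The Cauchy--Schwarz inequality for $\Gamma^{1/4}T'\Gamma^{1/4}$ and $\Gamma^{-1/4}\eta\Gamma^{-1/4}$, together with $T'\le\I$, gives
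\begin{equation}\label{eq:CS}
(\Tr[T'\eta])^2\le\Tr[T'\Gamma]\;\Tr[\eta\Gamma^{-1/2}\eta\Gamma^{-1/2}].
\end{equation}

\begin{lemm}\label{lemm:decor}
If $T$ is the test of an assisted scheme with message dimension $M$, then for every $\phi_{X^nY^n}\ge0$,
\[
(\Tr[T\phi])^2\le M^2\Tr[T(\phi_{X^n}\otimes\phi_{Y^n})].
\]
\end{lemm}

\begin{proof}
Apply \eqref{eq:CS} with $\eta=\cF(\phi)$ and $\Gamma=\eta_U\otimes\phi_{Y^n}$. Bounding one factor $\eta$ by \eqref{eq:dom}, the last trace is at most $M^2\Tr[\eta_U\,\eta_U^{-1/2}\omega_U\eta_U^{-1/2}]\le M^2$.
\end{proof}

\begin{theo}[Alternatives close to a product]\label{theo:near}
If $\sigma$ is $\kappa$-close to a product, then for every $\rho$,
\begin{equation}\label{eq:lower}
\rea(\rho,\sigma)\ge\frac12\sup_{t\in\mathbb R}I(X;Y)_{\rho_t}-\frac\kappa2 .
\end{equation}
In particular, if $\rho$ is pure,
\[
h(\rho,\sigma)-\frac\kappa2\le\rea(\rho,\sigma)\le\rc(\rho,\sigma)\le h(\rho,\sigma)+4\sqrt{d_X\kappa}.
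\]
\end{theo}

\begin{proof}
Let $r>\rea$. Take the tests of Corollary~\ref{coro:rigid}, a time $t$ at which its conclusion holds, and the corresponding subsequence. Put $\phi:=\rho_t$, take $\tau$ as in \eqref{eq:kappa}, and fix $\delta>0$.

Let $Q_X$ project onto the eigenvalues of $\phi_X\on$ that are at most $\e^{-n(H(\phi_X)-\delta)}$. Let $P_X$ project onto the eigenvalues of $\tau_X\on$ that are at least $\e^{n(\Tr[\phi_X\log\tau_X]-\delta)}$. The contraction $G_X:=P_XQ_X$ satisfies
\[
G_X\phi_X\on G_X^\dagger\le\e^{n(D(\phi_X\|\tau_X)+2\delta)}\tau_X\on .
\]
Define $G_Y$ likewise, and let $\phi':=(G_X\otimes G_Y)\phi\on(G_X\otimes G_Y)^\dagger$. Its marginals are bounded above by $G_X\phi_X\on G_X^\dagger$ and $G_Y\phi_Y\on G_Y^\dagger$. By Hoeffding's inequality and \eqref{eq:gentle}, $\|\phi'-\phi\on\|_1$ decays exponentially, so $\Tr[T_n\phi']\gtrsim1$. Lemma~\ref{lemm:decor} and $\tau\le\sigma$ now give
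\[
1\lesssim\e^{n(2r+D(\phi_X\|\tau_X)+D(\phi_Y\|\tau_Y)+4\delta)}\,\e^{-nD}.
\]
By operator monotonicity of the logarithm,
\[
D(\phi_X\|\tau_X)+D(\phi_Y\|\tau_Y)=D(\phi\|\tau)-I(X;Y)_\phi\le D+\kappa-I(X;Y)_\phi .
\]
Letting $\delta\to0$, we obtain $2r\ge I(X;Y)_{\rho_t}-\kappa$ for almost every $t$, and by continuity for every $t$. This is \eqref{eq:lower}. For pure states $I(X;Y)=2H(X)$, and the upper bound is Theorem~\ref{theo:ach}a).
\end{proof}

\subsection{A single-letter formula in the high-temperature limit}

For mixed states, \eqref{eq:lower} need not match Theorem~\ref{theo:ach}. We close this gap for generic states. Call $\rho_{XY}$ \emph{irreducible} if the only operators $A_X$ with $[A_X\otimes\I,\rho]=0$ are multiples of the identity. This says that the map $A\mapsto[A\otimes\I,\rho]$ is injective on traceless operators, that is, that a certain polynomial in the entries of $\rho$ does not vanish. For $d_Y\ge2$ the polynomial is not identically zero: consider $\frac12\sum_{y=0,1}\omega_y\otimes\proj y$ with non-degenerate states $\omega_0,\omega_1$ in mutually unbiased bases. So for $d_Y\geq2$ the irreducible states form an open set of full measure.

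\begin{theo}[A single-letter formula]\label{theo:limit}
Let $\rho$ be pure or irreducible. Let $K$ be a Hermitian operator on $XY$, and put $\sigma_\nu:=\e^{-\nu K}/\Tr\e^{-\nu K}$ and $\phi_t:=\e^{-itK}\rho\,\e^{itK}$. Then
\[
\lim_{\nu\downarrow0}\rc(\rho,\sigma_\nu)=\lim_{\nu\downarrow0}\rea(\rho,\sigma_\nu)=\sup_{t\in\mathbb R}H(X)_{\phi_t}.
\]
\end{theo}

The converse rests on the following proposition, whose proof is given in Appendix~\ref{app:irr}.

\begin{prop}\label{prop:irr}
Let $\phi_{XY}$ be irreducible and $0<r<H(X)_\phi$. There is a constant $c>0$ such that no sequence of assisted tests of rate $r$, indexed by an infinite set of blocklengths, satisfies both
\[
\Tr[T_n\phi\on]\gtrsim1\qquad\text{and}\qquad\Tr T_n\lesssim\e^{n(H(XY)_\phi+c)}.
\]
\end{prop}

\begin{proof}[Proof of Theorem~\ref{theo:limit}]
For every $\nu>0$ the modular orbit is $\rho_t=\phi_{\nu t}$, so $h(\rho,\sigma_\nu)=\sup_tH(X)_{\phi_t}=:h$. Let $\ell_\nu$ be the smallest eigenvalue of $\sigma_\nu$. Taking $\tau=\ell_\nu\I$ shows that $\sigma_\nu$ is $\kappa_\nu$-close to a product, with $\kappa_\nu:=2\nu\|K\|_\infty$.

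(Achievability): Theorem~\ref{theo:ach}a) gives $\limsup_{\nu\downarrow0}\rc\le h$.

(Optimality): For pure $\rho$, use Theorem~\ref{theo:near}. Let $\rho$ be irreducible and $0<r<h$. The times at which $\phi_t$ is not irreducible are the zeros of a real-analytic function that is nonzero at $t=0$, so they are isolated. Hence there is an interval on which $\phi_t$ is irreducible and $H(X)_{\phi_t}>r$. Proposition~\ref{prop:irr} assigns a constant $c(t)>0$ to each of its points. For some $c_0>0$, the set $\mathcal T$ of points with $c(t)\ge c_0$ is not a null set.

Suppose that $\kappa_\nu\le c_0$ and $r>\rea(\rho,\sigma_\nu)$. The tests of Corollary~\ref{coro:rigid} satisfy $\Tr[T_n\phi_t\on]\gtrsim1$ along a subsequence, for some $t\in\mathcal T$. Since $D\ge-H(XY)_\rho-\log\ell_\nu-\kappa_\nu$, they also satisfy
\[
\Tr T_n\le\ell_\nu^{-n}\Tr[T_n\sigma_\nu\on]\lesssim\e^{n(H(XY)_\rho+\kappa_\nu)}.
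\]
As $H(XY)_{\phi_t}=H(XY)_\rho$, this contradicts Proposition~\ref{prop:irr}. Thus $\rea(\rho,\sigma_\nu)\ge r$ for all small $\nu>0$.
\end{proof}

\begin{coro}[The worst alternative]\label{coro:worst}
Let $d_X\le d_Y$, and let $\rho$ be pure or irreducible. For every $r<\log d_X$ there are alternatives $\sigma$ arbitrarily close to the maximally mixed state with $\rea(\rho,\sigma)>r$.
\end{coro}

\begin{proof}
Apply the $d_X$ clock operators on $X$ and the $d_Y$ shift operators on $Y$ to $d_X^{-1/2}\sum_{j<d_X}|jj\rangle$. This gives an orthonormal basis whose vectors all have a maximally mixed marginal on $X$. Choose $K$ so that $\e^{-iK}$ maps an eigenbasis of $\rho$ to this basis. Then $H(X)_{\phi_1}=\log d_X$, and Theorem~\ref{theo:limit} applies.
\end{proof}

\subsection{Alternatives for which the entropy is enough}

The same tools show that some excess over the entropy occurs for every correlated alternative, weakly correlated or not.

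\begin{prop}\label{prop:product}
Let $\sigma$ have full rank. If $\sigma$ is a product state, then $\rc(\rho,\sigma)\le H(X)_\rho$ for all $\rho$. Otherwise, $\rea(\rho,\sigma)>H(X)_\rho$ on a nonempty open set of states $\rho$.
\end{prop}

\begin{proof}
The first claim is Theorem~\ref{theo:ach}a) with $\kappa=0$. For the second, let $x\in(0,1)$, $\alpha\in(1,2]$ and $\hat\rho:=(1-x)\rho_t+x\,(\rho_t)_X\otimes(\rho_t)_Y$. We claim that
\begin{equation}\label{eq:mix}
\rea(\rho,\sigma)\ge\frac{\alpha-1}{2\alpha}\big(D-D_\alpha(\hat\rho\|\sigma)\big).
\end{equation}
Take $r$, $T_n$, $t$ and a subsequence as in Corollary~\ref{coro:rigid}. The state $\hat\rho\on$ is a mixture of states in which some copies of $\rho_t$ are replaced by the product of their marginals. Apply Lemma~\ref{lemm:decor} to those copies, counting the others as part of the shared state. This gives $\Tr[T_n\hat\rho\on]\gtrsim\e^{-2nr}$. By data processing,
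\[
(\Tr[T_n\hat\rho\on])^\alpha\,(\Tr[T_n\sigma\on])^{1-\alpha}\le\e^{n(\alpha-1)D_\alpha(\hat\rho\|\sigma)}.
\]
So \eqref{eq:mix} holds for almost every $t$, and by continuity for every $t$.

Suppose that $\sigma^{it}$ maps product vectors to product vectors for all $t$. For unit vectors $a\perp a'$ and $b\perp b'$, the vector $\psi_t:=\sigma^{it}|ab\rangle$ then satisfies $\langle ab|\psi_t\rangle\langle a'b'|\psi_t\rangle=\langle ab'|\psi_t\rangle\langle a'b|\psi_t\rangle=O(t^2)$. Hence $\langle a'b'|\log\sigma|ab\rangle=0$. The operators $|a\rangle\langle a'|$ span the traceless operators, so $\log\sigma$ is a sum of local terms and $\sigma$ is a product.

If $\sigma$ is not a product, we can therefore choose a pure product state $\rho$ and a time $t$ with $\rho_t$ entangled. The largest eigenvalue of $\hat\rho$ is then $1-\Theta(x)$, so $H(\hat\rho)/x\to\infty$ as $x\to0$. It follows that $D(\hat\rho\|\sigma)=D-H(\hat\rho)+O(x)<D$ for small $x$. For $\alpha$ close to $1$, the right-hand side of \eqref{eq:mix} is positive, whereas $H(X)_\rho=0$. Both quantities are continuous in $\rho$.
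\end{proof}

\section{Conclusions}\label{sec:concl}

The rate needed to test a quantum source optimally can be much larger than the rate needed to transmit it. A pure product null hypothesis can require Alice to send her systems uncompressed. For pure or irreducible null hypotheses, the critical rate in the high-temperature limit is the largest marginal entropy on the modular orbit.

We have not found a formula for the critical rate of an arbitrary pair of states, and Remark~\ref{rem:error} shows that it is not always $h$. For assisted schemes, Corollary~\ref{coro:worst} gives critical rates arbitrarily close to $\log d_X$, but we do not know whether this value is attained by a pure product null hypothesis. It is also open whether the order $1/3$ in Theorem~\ref{theo:ach}b) can be increased. Finally, our results concern exact attainment of $D(\rho\|\sigma)$. The loss that they guarantee below the critical rate can be very small, and its true size remains to be determined.

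\appendix

\section{The Heralded Filter}\label{app:filter}

We prove Lemma~\ref{lemm:filter} using embezzlement~\cite{vDH03}: given finitely many bipartite unit vectors $\zeta_k$ and $\eta>0$, there are a bipartite unit vector $\mu$ and local unitaries $A_k\otimes C_k$ that map $\zeta_k\otimes\mu$ to within distance $\eta$ of $|00\rangle\otimes\mu$. Its use to keep coherence between branches that consume different amounts of entanglement is taken from the quantum reverse Shannon theorem~\cite{BDH14}. See also~\cite{HL11} for a related use in nonlocal measurements.

Alice and Charlie share a maximally entangled state of rank $m_k$ for each $k$, one of rank $M$, and the state $\mu$. All measurements are performed coherently, with their outcomes stored in registers.

Alice records the block index $k$ in a register $J$. Controlled on $J=k$, she performs the Bell measurement that teleports the range of $\Pi_k$. Each outcome $j\in\{1,\dots,m_k^2\}$ has amplitude $1/m_k$. If $j\le M^2$, she sets a flag qubit to ``success'' and encodes $j$ by superdense coding in her half of the state of rank $M$. She sends this half, the flag and $J$, which have total dimension $2NM$.

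Charlie rejects unless the flag shows success. Otherwise he decodes $j$, applies the teleportation correction, and embeds the result into the range of $\Pi_k$ in a copy of $X^n$. The successful outcomes have total amplitude $\min\{m_k,M\}/m_k$. So on the success branch, a vector $x$ in the range of $\Pi_k$ is mapped to
\[
Fx\otimes|k\rangle_J\otimes\zeta_k\otimes\mu .
\]
Here $\zeta_k$ is a unit vector on the remaining registers of Alice and Charlie, and it does not depend on $x$.

To remove $\zeta_k$, Alice applies $A_k$ controlled on $J$ just before sending her message. Charlie applies $C_k$ controlled on $J$ after the steps above. He then resets $J$, which is possible because $k$ is determined by the block containing $Fx$. The errors for different $k$ are orthogonal. Hence the success branch is within $\eta$, in operator norm, of the map $x\mapsto Fx\otimes|0\rangle_J\otimes|00\rangle\otimes\mu$ on all of $X^n$. Finally Charlie applies $T'$. The induced test is within $2\eta$ of $FT'F$. \qed

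\section{Irreducible States}\label{app:irr}

We prove Proposition~\ref{prop:irr}. A test of small trace yields a compression scheme for $\phi$ with subexponential success probability, and we rule this out below the rate $H(X)_\phi$. The second half of the argument is akin to the strong converse for blind compression~\cite{Kur26}. We give a direct proof, using the fidelity-weighted de Finetti reduction of~\cite{DSW16}.

We first note that \emph{a channel $\mathcal M$ on $X$ with $\mathcal M(\phi_{XY})=\phi_{XY}$ is the identity}. The support projection of $\phi_X$ commutes with $\phi$, so $\phi_X>0$. For a channel with a full-rank fixed state, there are a decomposition $\bigoplus_k\mathcal H_k\otimes\mathcal K_k$ of the Hilbert space and states $\omega_k$ on $\mathcal K_k$ such that the fixed points are exactly $\bigoplus_k\mathcal B(\mathcal H_k)\otimes\omega_k$; see~\cite{KI02} and~\cite[Theorem 6.14]{Wol12}. Every operator $\Tr_Y[\phi\,(\I\otimes B)]$ is a fixed point of $\mathcal M$. So for each eigenvector $y$ of $\omega_k$, the projection onto $\mathcal H_k\otimes y$ commutes with $\phi$. By irreducibility this projection is $\I$, and every operator is fixed.

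Put $H:=H(XY)_\phi$, and suppose that the proposition is false. A diagonal argument gives assisted tests of rate $r$, on an infinite set of blocklengths, with
\[
p_n:=\Tr[T_n\phi\on]\gtrsim1,\qquad\Tr T_n\lesssim\e^{nH}.
\]

\textbf{Step 1.} Fix an eigenbasis of $\phi$. Let $Q'_\delta$ project onto the strings of basis vectors whose empirical distribution is within $\delta$ of the eigenvalue distribution of $\phi$. The projections $Q'_\delta$ and $\Pi_{>H-\delta}$ on $(XY)^n$ commute with each other and with $\phi\on$. For fixed $\delta>0$, their complements have exponentially small probability in $\phi\on$. Choose $\delta_n\to0$ so slowly that $Q:=Q'_{\delta_n}\Pi_{>H-\delta_n}$ satisfies $\Tr[(\I-Q)\phi\on]\le p_n/2$. By \eqref{eq:universal}, the operator $\phi':=Q\phi\on$ obeys
\[
\phi'\le\phi\on,\qquad\phi'\lesssim\e^{-nH}Q,\qquad\Tr[T_n\phi']\ge p_n/2 .
\]

Write $T_n=\cF^\dagger(T')$ as in Section~\ref{sec:weak}, and let $A:=\cF(\I_{X^n})$. The map $\mathcal R:=\cF^\dagger(A^{-1/2}\,\cdot\,A^{-1/2})$ is completely positive and does not increase the trace, and $\mathcal N:=\mathcal R\circ\cF$ is a channel on $X^n$. Applying \eqref{eq:CS} with $\eta=\cF(\phi')$ and $\Gamma=A\otimes\I_{Y^n}$ gives
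\[
p_n^2/4\le\Tr T_n\cdot\Tr[\phi'\mathcal N(\phi')]\lesssim\Tr[Q\,\mathcal N(\phi\on)].
\]
Let $\psi_{XYZ}$ purify $\phi$, and let $\Omega$ be the average of $\mathcal N(\psi\on)$ over permutations of the copies. Since $Q$ is permutation invariant, the last bound and \eqref{eq:dom} give
\begin{equation}\label{eq:Omega}
\Tr[Q\Omega]\gtrsim1,\qquad\Omega_{Y^nZ^n}=\psi_{YZ}\on,\qquad\Omega\le\e^{2nr}\,\omega'_{X^n}\otimes\psi_{YZ}\on .
\end{equation}
Here $\omega'$ is the permutation average of $\mathcal R(\omega_U)$, and its trace is at most one.

\textbf{Step 2.} Let $|\Omega\rangle$ be a purification of $\Omega$ in the symmetric subspace of $n$ copies of the doubled system. This subspace has polynomial dimension $N$, and
\[
|\Omega\rangle=N\int\langle\vartheta\on|\Omega\rangle\,|\vartheta\rangle\on\,d\vartheta ,
\]
where $d\vartheta$ is the uniform measure on unit vectors. Apply $Q$ and the triangle inequality. By \eqref{eq:Omega}, there are unit vectors $\vartheta_n$ with $|\langle\vartheta_n\on|\Omega\rangle|\cdot\|Q\vartheta_n\on\|\gtrsim1$. Both factors are at most one. So the marginals $\theta_n$ of $\vartheta_n$ on $XYZ$ satisfy
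\begin{equation}\label{eq:fid}
\big\|\sqrt{\Omega}\,\sqrt{\theta_n\on}\big\|_1\gtrsim1,\qquad\Tr[Q\,\theta_n\on]\gtrsim1 .
\end{equation}
Pass to a subsequence along which $\theta_n\to\theta$.

The fidelity is multiplicative and does not decrease under partial trace, so the first bound in \eqref{eq:fid} implies $\theta_{YZ}=\psi_{YZ}$. Since $Q\le Q'_{\delta_n}$, the second bound and Hoeffding's inequality show that $\theta_{XY}$ and $\phi$ have the same diagonal in the chosen eigenbasis. Since $Q\le\Pi_{>H-\delta_n}$, the same bound gives $H(\theta_{XY})\ge H$. Dephasing strictly increases the entropy of a non-diagonal state, and therefore $\theta_{XY}=\phi$. As an extension of $\psi_{YZ}$, the state $\theta$ equals $\mathcal M(\psi)$ for some channel $\mathcal M$ on $X$. This channel fixes $\phi$, so $\theta=\psi$.

\textbf{Step 3.} Let $E:=H(X)_\psi=H(YZ)_\psi$, and choose $\gamma>0$ with $3\gamma<2(E-r)$. Using the universal projections of the three systems $X$, $YZ$ and $XYZ$, define
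\[
B:=\Pi^X_{>E-\gamma}\otimes\Pi^{YZ}_{>E-\gamma},\qquad\Lambda:=B\,\Pi^{XYZ}_{\le\gamma}B .
\]
Since $\theta_n\to\psi$ and $\psi$ is pure, each of the three projections has probability exponentially close to one in $\theta_n\on$. By \eqref{eq:gentle}, $\Tr[(\I-\Lambda)\theta_n\on]$ decays exponentially. By \eqref{eq:Omega} and \eqref{eq:universal},
\[
\Tr[\Lambda\Omega]\lesssim\e^{2nr}\,\e^{-2n(E-\gamma)}\,\e^{n\gamma},
\]
which also decays exponentially. Measuring $\{\Lambda,\I-\Lambda\}$ gives
\[
\big\|\sqrt\Omega\,\sqrt{\theta_n\on}\big\|_1\le\sqrt{\Tr[\Lambda\Omega]}+\sqrt{\Tr[(\I-\Lambda)\theta_n\on]},
\]
in contradiction with \eqref{eq:fid}. \qed

\end{document}
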